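# The Penalized Likelihood Behind Normalized Inverse-Gaussian Mixtures of Normals With Known Variance

Claude

*Autonomous unpublished manuscript*

The normalized inverse-Gaussian (N–IG) process is regarded as a less informative mixing prior than the Dirichlet process. In this article we ask what it does to the likelihood. For location mixtures of normals with known variance, we show that it acts as an explicit convex penalty of chi-squared type. Suppose that the data are of size $O(\sqrt{\log n})$ and that the parameter measure has bounded mass and a density bounded below by a Gaussian curve. Then the log marginal likelihood equals the maximal penalized log-likelihood up to $O(\log^2 n)$, and the posterior concentrates on the maximizer with the same accuracy. If the data are sampled from a normal mixture with compactly supported mixing distribution, then the posterior lies within $L^1$ distance $O(n^{-1/2}\log n)$ of this estimator, whose own error is at least $n^{-4/9-o(1)}$. The exponent is exact for widely spread prior guesses. Consequently, credible balls and bands centered at the posterior mean have coverage tending to zero, even when enlarged by a factor $n^\beta$ with $\beta<1/18$. The results extend to normalized generalized gamma priors. A gamma hyperprior on the total mass removes the polynomial bias.

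KEY WORDS: Bayesian nonparametrics; Credible set; Log-concavity; Marginal likelihood; Mixture models; Penalized likelihood.

## 1. INTRODUCTION

Since the work of Lo (1984) and Escobar and West (1995), the mixture of Dirichlet process (MDP) has been the standard Bayesian tool for density estimation. Lijoi, Mena, and Prünster (2005) proposed replacing the Dirichlet process by the normalized inverse-Gaussian (N–IG) process, and later embedded this prior in the normalized generalized gamma (NGG) family (Lijoi, Mena, and Prünster 2007). They interpreted the N–IG process as the less informative of the two. On the galaxy data, they found that it behaved with a fixed total mass much as the MDP does with a random one.

Their closed form for the finite-dimensional distributions suggests another reading. On a partition $A_1,\dots,A_m$, the N–IG density of the weights $w_1,\dots,w_m$ contains a Bessel factor that decays like
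$$\exp\Big\{-\Big(\sum_i\alpha(A_i)^2/w_i\Big)^{1/2}\Big\},$$
where $\alpha$ is the parameter measure. The Dirichlet density contains only powers of the $w_i$. The Bessel factor looks like a penalty strong enough to compete with the likelihood. Is it one? That is, does the posterior sit on an explicit penalized estimator, and how tightly?

We answer this question for the model of their section 4.1,
$$(Y_i\mid X_i)\overset{\rm ind}{\sim}{\rm N}(X_i,1),\qquad (X_i\mid\tilde P)\overset{\rm iid}{\sim}\tilde P,\qquad \tilde P\sim\text{N–IG}(\alpha). \tag{1}$$
The penalty on a mixing distribution with density $g$ is $(\int\alpha'^2/g)^{1/2}$, where $\alpha'$ is the density of $\alpha$. Its value at the optimum can be of order $n^{1/3}$. Nevertheless, under a mild lower bound on $\alpha'$, the penalized problem describes the posterior with an error of only $O(\log^2n)$ on the log-likelihood scale, for every dataset of size $\max_i|Y_i|=O(\sqrt{\log n})$. This precision lets us separate the spread of the posterior from its bias. When the true mixing distribution has compact support, the spread is nearly parametric and the bias is larger by a power of $n$.

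The closest earlier results are the following. Ghosal and van der Vaart (2001) proved that the MDP of normals contracts at rate $n^{-1/2}$, up to logarithms, and Zhang (2009) sharpened the corresponding theory for the nonparametric maximum likelihood estimator (NPMLE). We borrow their idea of describing a normal mixture by $O(\log n)$ moments. Scricciolo (2014) gave nearly parametric upper bounds on $L^p$ contraction rates for N–IG mixtures with a continuous prior on the bandwidth, a setting that excludes (1). For directly observed $X_i$, Catalano and Lavenant (2025) found the rate at which NGG and Dirichlet posteriors merge, and the scale $n^{\sigma/(1+\sigma)}$ of our Proposition 2 already occurs there. Also for direct observations, Franssen and van der Vaart (2022) identified a bias that affects Pitman–Yor credible sets. Failure of coverage under Gaussian priors goes back to Cox (1993) and Freedman (1999). A functional closely related to our penalty appears in the large deviation theory of the two-parameter Dirichlet process (Feng 2007). None of these works locates an N–IG mixture posterior to within its own spread, and we know of no other that does.

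The article is organized as follows. Section 2 introduces the penalty and estimates prior probabilities. Section 3 defines the estimator and proves that the posterior concentrates on it. Section 4 treats spread, bias, and coverage, and Section 5 concludes. Proofs are in the Appendix.

## 2. THE PENALTY AND THE PRIOR PROBABILITY OF A NEIGHBORHOOD

It costs little to treat the whole NGG family. Fix $\sigma\in(0,1)$, and let $\alpha$ be a finite measure on $\mathbb R$ with a positive density $\alpha'$. Write $a=\alpha(\mathbb R)$ and $P_0=\alpha/a$. Let $\zeta$ be the stable completely random measure with
$${\rm E}\exp\Big(-\int u\,d\zeta\Big)=\exp\Big(-\int(2u)^\sigma d\alpha\Big),\qquad u\ge0, \tag{2}$$
and set $T=\zeta(\mathbb R)$. The NGG process $\tilde P$ has the law $\Pi$ given by
$${\rm E}\,h(\tilde P)={\rm E}\big[e^{a-T/2}h(\zeta/T)\big]. \tag{3}$$
For $\sigma=1/2$ this is the N–IG process with parameter $\alpha$.

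Let $G$ be a finite measure whose absolutely continuous part has density $g$. Define
$$J(G)=\Big(\int \alpha'^{\,1/(1-\sigma)}\,g^{-\sigma/(1-\sigma)}\,dx\Big)^{1-\sigma}\in(0,\infty]. \tag{4}$$
In the N–IG case, if $G$ is a probability measure, then
$$J(G)=\Big(\int\alpha'^2/g\Big)^{1/2}=a\sqrt{1+\chi^2(P_0\,\|\,G)}.$$
This is the continuous version of the argument of the Bessel factor. In general,
$$J(G)=\sup_u\ \frac{\int u^\sigma d\alpha}{(\int u\,dG)^\sigma}, \tag{5}$$
where $u$ ranges over bounded measurable nonnegative functions with $\int u\,d\alpha>0$. Hölder's inequality bounds each ratio by $J(G)$. For the converse, take $u=\min\{j,(\alpha'/g)^{1/(1-\sigma)}\}$, set it to zero on a null set carrying the singular part of $G$, and let $j\to\infty$. By approximation in $L^1(\alpha+G)$, continuous $u$ with compact support suffice in (5). Hence $J$ is convex and vaguely lower semicontinuous. Moreover, $J(G)\ge a$ for probability measures, with equality at $P_0$.

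*Proposition 1.* (a) For every bounded measurable $u\ge0$ and every $z>0$,
$$\Pr\Big(\int u\,d\tilde P\le z\Big)\le\exp\Big(a-z^{-\sigma}\int u^\sigma d\alpha\Big).$$
(b) Let $0<\delta\le1/2$, and let $A_1,\dots,A_k$ be a measurable partition of $\mathbb R$ with $\alpha(A_i)\ge\delta$ for all $i$. Let $v:\mathbb R\to[-1,1]^d$ be constant on each $A_i$. If $G$ is a probability measure with $J(G)\le1/\delta$, then
$$\Pr\Big(\Big|\int v\,d\tilde P-\int v\,dG\Big|_\infty\le\delta\Big)\ge\exp\{-J(G)-Cd\log(d/\delta)\},$$
where $C$ depends only on $\sigma$.

The point of part (b) is that the error grows with the number $d$ of constraints and not with the number $k$ of cells. In our application $k$ is a power of $n$, whereas $d=O(\log n)$. The proof uses the fact that a positive stable variable, although not log-concave, is a convex function of log-concave variables.

## 3. THE MIXTURE AS A PENALIZED LIKELIHOOD METHOD

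### 3.1 The Penalized Estimator

Let $\phi$ be the standard normal density. Write $f_G(y)=\int\phi(y-x)\,G(dx)$ and $\ell(G)=\sum_{i=1}^n\log f_G(Y_i)$. Let $\hat G$ be any solution of the concave problem
$$\text{maximize }\ \ell(G)-J(G)\ \text{ over probability measures } G. \tag{6}$$
Set $\hat f=f_{\hat G}$ and $\hat J=J(\hat G)$, and define
$$N(x)=\sum_{i=1}^n\frac{\phi(Y_i-x)}{\hat f(Y_i)},\qquad u(x)=n+\sigma\hat J-N(x). \tag{7}$$
The next result is the analog of the gradient condition of Lindsay (1983) for the NPMLE.

*Proposition 2.* Problem (6) has a solution, and $u\ge0$ on $\mathbb R$. The singular part of $\hat G$ is carried by $\{u=0\}$, and the absolutely continuous part has density
$$\hat g=\alpha'\,\hat J^{-\sigma}(\sigma/u)^{1-\sigma}. \tag{8}$$
Moreover,
$$\int u^\sigma d\alpha=\sigma^\sigma\hat J^{1+\sigma}. \tag{9}$$
In particular, if $a\le c$, then $\hat J\le Cn^{\sigma/(1+\sigma)}$ with $C=C(c,\sigma)$.

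Thus $\hat G$ has positive density everywhere. Its mass in a region can be small only if $u$ is large there, and a large $u$ signals a lack of fit.

### 3.2 The Posterior Distribution

We measure the discrepancy between $G$ and $\hat G$ at the data by
$$B(G)=\sum_{i=1}^n(r_i-1-\log r_i),\qquad r_i=f_G(Y_i)/\hat f(Y_i).$$
Note that $B(G)\ge\sum_i(\sqrt{r_i}-1)^2$. Let $\mathcal M_n=\int e^{\ell}\,d\Pi$ be the marginal likelihood, and let $\Pi(\cdot\mid Y)$ be the posterior. Our main result makes no assumption on how the data were generated. It requires only the following condition, for a constant $c\ge1$.

(C1) $\max_i|Y_i|\le\sqrt{c\log n}$, $a\le c$, and $\alpha'(x)\ge n^{-c}e^{-cx^2}$ for all $x$.

The measure $\alpha$ may depend on $n$ and on the data.

*Proposition 3.* There is a constant $C=C(c,\sigma)$ such that, whenever $n\ge C$ and (C1) holds,
$$\Big|\log\mathcal M_n-\max_G\{\ell(G)-J(G)\}\Big|\le C\log^2n \tag{10}$$
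and
$$\Pi\big(B(\tilde P)>C\log^2n+z\mid Y\big)\le e^{-z}\qquad\text{for all } z>0. \tag{11}$$

A first-order large deviation estimate, with error $o(\hat J)$, would not suffice for what follows. In the N–IG example below, $\hat J$ is about $n^{1/3}$, whereas the bias that destroys coverage corresponds to only about $n^{1/9}$ on the log-likelihood scale.

## 4. SPREAD, BIAS, AND COVERAGE

We now assume that the model is correct.

(C2) The $Y_i$ are iid with density $f_0=f_{G_0}$, where $G_0$ is a fixed probability measure with compact support. With probability tending to 1, $a\le c$ and $\alpha'(x)\ge(\log n)^{-c}e^{-cx^2}$ for all $x$.

This covers a fixed total mass combined with any fixed normal or Student prior guess. It also covers the choice of Lijoi et al. (2005), namely $P_0={\rm N}(\bar Y,t^2)$ with $t$ the range of the data, because $t\sim2\sqrt{2\log n}$ in probability.

### 4.1 Spread and Bias

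*Proposition 4.* Under (C2), there is a constant $C$ such that, with probability tending to 1,
$$\Pi\big(\|f_{\tilde P}-\hat f\|_1>Cn^{-1/2}\log n\mid Y\big)\le 1/n.$$

The posterior is therefore as concentrated as a parametric one, up to a logarithm. Its center, however, is misplaced. Set
$$\kappa=\frac1{2+\sigma(1-\sigma)}<\frac12 .$$

*Proposition 5.* Under (C2),
$$\|\hat f-f_0\|_1=\big(\hat J^{\sigma}n^{1-\sigma}\big)^{-1/(2-\sigma)}\,n^{o_P(1)}\ \ge\ n^{-\kappa+o_P(1)} .$$
If, in addition, $\alpha(\{|x|>4\sqrt{\log n}\})\ge(\log n)^{-c}$ with probability tending to 1, then $\|\hat f-f_0\|_1=n^{-\kappa+o_P(1)}$.

The additional condition holds for Student prior guesses and for the range-based choice just described. For the latter, the bias of the N–IG mixture is thus exactly $n^{-4/9+o_P(1)}$. Among NGG priors with such a prior guess, the N–IG process has the largest bias, because $\kappa$ is smallest at $\sigma=1/2$.

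### 4.2 Credible Sets

Let $f_n^*$ be the posterior mean of $f_{\tilde P}$, that is, the predictive density. Let $\rho$ be either the $L^1$ distance between densities or the supremum distance between their distribution functions. Fix a level in $(0,1)$, and let $r_n$ be the radius of the smallest $\rho$-ball centered at $f_n^*$ whose posterior probability reaches that level.

*Proposition 6.* Under (C2), $r_n=O_P(n^{-1/2}\log n)$, and
$$\Pr\big(\rho(f_n^*,f_0)\le n^\beta r_n\big)\to0\qquad\text{for every }\beta<1/2-\kappa .$$
Moreover, if $F_n^*$ and $\mathbb F_n$ are the predictive and empirical distribution functions, then $\sqrt n\sup_y|F_n^*(y)-\mathbb F_n(y)|\to\infty$ in probability.

For the N–IG process, $1/2-\kappa=1/18$. The last assertion says that, although the model is correct, the predictive distribution is eventually rejected by a Kolmogorov–Smirnov test on the very data from which it was computed. No choice of fixed total mass avoids this.

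### 4.3 A Random Total Mass

The penalty is proportional to $a$, so a hyperprior that allows small values of $a$ can switch it off.

*Proposition 7.* Let the data be as in (C2), and let $P_0$ have a density that, with probability tending to 1, is at least $(\log n)^{-c}e^{-cx^2}$ everywhere. Give $a$ a prior $\pi$ with $\pi([1/n,2/n])\ge n^{-c}$ for large $n$; any gamma prior will do. Then there is a constant $C$ such that, with probability tending to 1,
$$\Pi\big(\|f_{\tilde P}-f_0\|_1>Cn^{-1/2}\log n\mid Y\big)\le1/n .$$

## 5. CONCLUDING REMARKS

In model (1), the N–IG prior with fixed total mass amounts to the convex penalty $a\sqrt{1+\chi^2(P_0\|G)}$, up to an error of order $\log^2n$. Under (C2), the posterior inherits the bias of this penalty without widening to account for it. Randomizing the total mass therefore matters for large samples, even if it makes little difference for small ones.

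Our results concern a normal kernel with known variance, and those of Section 4 require a compactly supported mixing distribution. We make no claim about models with a random bandwidth. Nor do our results bear on simulations of moderate size, since $n^{1/18}$ is only about 1.3 at $n=100$. Whether the posterior is asymptotically normal around $\hat f$ is left open.

## APPENDIX: PROOFS

Throughout, $\lambda=\log n$, and $C$ denotes a constant that may change from line to line.

### A.1 Proof of Proposition 1

(a) On the event $\{\int u\,d\zeta\le zT\}$, we have $e^{-T/2}\le\exp\{-\int u\,d\zeta/(2z)\}$. Now apply (3) and (2).

(b) Adding a coordinate at most doubles $d$, so we may assume that the first coordinate of $v$ is 1. Write $J=J(G)$, and note that $\delta\le a\le J\le1/\delta$. Let $v_i$ be the value of $v$ on $A_i$, and let $\mathcal C=\{\sum_iw_iv_i:w_i\ge0\}$. Set
$$t=2\sigma J,\qquad m=t\int v\,dG\in\mathcal C,\qquad \varepsilon=\frac{\sigma\delta^2}{d+2},\qquad \eta=\delta(\varepsilon/2)^\sigma .$$
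Write $\zeta=\zeta'+\zeta''$, where the summands are independent stable measures with parameters $(1-\eta)\alpha$ and $\eta\alpha$. Put $V_i=\zeta'(A_i)$, $T'=\sum_iV_i$, and $X=\sum_iV_iv_i$. Define
$$\mu(x)=\Pr\big(X\in x-\mathcal C+[-\varepsilon,\varepsilon]^d\big),\qquad x\in\mathbb R^d .$$
Let $Z$ be a positive variable with ${\rm E}e^{-sZ}=e^{-s^\sigma}$.

*Step 1: $\mu$ is log-concave.* By Kanter (1975), $Z$ has the law of
$$\Big\{\frac{\sin^\sigma(\sigma U)\,\sin^{1-\sigma}((1-\sigma)U)}{\sin U}\Big\}^{1/\sigma}E^{-(1-\sigma)/\sigma},$$
with $U$ uniform on $(0,\pi)$ and $E$ an independent standard exponential variable. For $0<b<1$, the function $\log(\sin bs/\sin s)$ is convex on $(0,\pi)$, because $\sin bs\ge b\sin s$. The displayed expression is therefore a convex function of $(U,E)$.

Hence we may write $V_i=V_i(\omega)$, with each $V_i$ convex and $\omega$ having a log-concave density on $\mathbb R^{2k}$. The event defining $\mu(x)$ occurs if and only if there are $w_i\ge V_i(\omega)$ with $|x-\sum_iw_iv_i|_\infty\le\varepsilon$. This describes a convex set of pairs $(x,\omega)$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $\mu$ is log-concave.

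*Step 2: a lower bound for $\mu(m)$.* Since $T'$ can be arbitrarily small, $\mu>0$ on a neighborhood of $m$. So there is $\theta\in\mathbb R^d$ with
$$\mu(x)\le\mu(m)e^{\theta\cdot(x-m)}\qquad\text{for all }x.$$
Because $\mu(m+v_i)\ge\mu(m)$, the function $h=\theta\cdot v$ is nonnegative.

Let $H=2\delta^{-1/\sigma}$, so that $\Pr(T'\le H)\ge\Pr(Z\le1)$. Cover $[-H,H]^d$ by at most $(d/\delta)^{Cd}$ disjoint cubes of side $\varepsilon$. If $x$ lies in one of these cubes, $Q$, then $\mu(x)\ge\Pr(X\in Q)$. Consequently, ${\rm E}[1/\mu(X);\,T'\le H]\le(d/\delta)^{Cd}$, and
$${\rm E}\big[e^{-\theta\cdot X};\,T'\le H\big]\le\mu(m)\,e^{-\theta\cdot m}(d/\delta)^{Cd}.$$

Both $e^{-\theta\cdot X}$ and the indicator of $\{T'\le H\}$ are nonincreasing functions of the independent variables $V_i$. By Harris's inequality and (2), the left side is at least $\Pr(Z\le1)\exp\{-\int(2h)^\sigma d\alpha\}$. With $z=\int h\,dG$, formula (5) gives
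$$\int(2h)^\sigma d\alpha\le J(2z)^\sigma\le(1-\sigma)J+2\sigma Jz=(1-\sigma)J+\theta\cdot m .$$
Therefore $\mu(m)\ge e^{-(1-\sigma)J}(\delta/d)^{Cd}$.

*Step 3: filling the gap.* Condition on a value of $\zeta'$ in the event defining $\mu(m)$. By Carathéodory's theorem for cones, there are a set $I$ of at most $d$ indices and weights $w_i\ge0$ such that $|X+\sum_{i\in I}w_iv_i-m|_\infty\le\varepsilon$. The first coordinate shows that $w_i\le t+\varepsilon\le3/\delta$.

The variable $\zeta''(A)$ has the law of $\varepsilon(\delta\alpha(A))^{1/\sigma}Z$. This scale factor is at most $\varepsilon$ for every $A$, and at least $\varepsilon\delta^{2/\sigma}$ for $A=A_i$. The density of $Z$ is at least a constant times $s^{-1-\sigma}$ for $s\ge1/2$. Hence, for $i\in I$,
$$\Pr\big(\zeta''(A_i)\in[w_i+\varepsilon/2,\,w_i+\varepsilon]\big)\ge(\delta/d)^C .$$
Independently, the remaining cells have total $\zeta''$-mass at most $\varepsilon$ with probability at least $\Pr(Z\le1)$. It follows that the event
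$$\Big|\int v\,d\zeta-m\Big|_\infty\le(d+2)\varepsilon=\sigma\delta^2$$
has probability at least $e^{-(1-\sigma)J}(\delta/d)^{Cd}$.

On this event $|T-t|\le\sigma\delta^2$. So $e^{a-T/2}\ge e^{-\sigma J-1}$, and
$$\Big|T^{-1}\int v\,d\zeta-\int v\,dG\Big|_\infty\le2\sigma\delta^2/t\le\delta .$$
The result follows from (3).

### A.2 Proof of Proposition 2

The function $\ell-J$ is vaguely upper semicontinuous on the compact set of subprobability measures, and it is finite at $P_0$. So it has a maximizer $\hat G$. Scaling a measure up increases $\ell$ and decreases $J$, so $\hat G$ has mass 1. Since $\hat J<\infty$, we have $\hat g>0$ almost everywhere.

Put $h=\{\alpha'/(\hat J\hat g)\}^{1/(1-\sigma)}$, so that $\int h\hat g\,dx=1$. For a Borel set $A$ and $|s|<1$, let $G_s$ be the normalization of $\hat G+s1_A\hat g\,dx$. Then
$$J(G_s)=\hat J\Big(1+s\int_A\hat g\Big)^\sigma\Big[1+\big\{(1+s)^{-\sigma/(1-\sigma)}-1\big\}\int_Ah\hat g\Big]^{1-\sigma}.$$
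The derivative of $\ell(G_s)-J(G_s)$ vanishes at $s=0$, which gives
$$\int_A(N-n-\sigma\hat J+\sigma\hat Jh)\,\hat g\,dx=0 .$$
Thus $u=\sigma\hat Jh$ almost everywhere. This is (8), and $u\ge0$ everywhere by continuity.

From (7), $\int u\,d\hat G=\sigma\hat J$. This equals $\int u\hat g\,dx$, so the singular part is carried by $\{u=0\}$. Since $\alpha'=\hat J\hat gh^{1-\sigma}$, we obtain (9). Finally, $u\le n+\sigma\hat J$ gives $\sigma^\sigma\hat J^{1+\sigma}\le a(n+\sigma\hat J)^\sigma$, which yields the bound on $\hat J$.

### A.3 Proof of Proposition 3

We first reduce a normal mixture to $O(\lambda)$ numbers.

*Lemma A.1.* Fix $c,K>0$. There is $C$ such that, for large $n$, one can find a finite partition of $\mathbb R$ into intervals and a map $v:\mathbb R\to[-1,1]^d$, constant on each interval, with $d\le C\lambda$ and the following properties.

(i) Each interval contains a subinterval of $[-C\sqrt\lambda,C\sqrt\lambda]$ of length $n^{-C}$.

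(ii) If subprobability measures $G,G'$ satisfy $|\int v\,d(G-G')|_\infty\le n^{-C}$, then $|f_G(y)-f_{G'}(y)|\le n^{-K}$ for $|y|\le\sqrt{c\lambda}$.

(iii) On $|y|\le\sqrt{c\lambda}$, each such $f_G$ is within $n^{-K}$ of $\phi$ times a polynomial of degree less than $d$.

*Proof.* Let $S=\sqrt{c\lambda}+\sqrt{2(K+1)\lambda}$ and $|y|\le\sqrt{c\lambda}$. If $|x|>S$, then $\phi(y-x)\le n^{-K-1}$. If $|x|\le S$, then $|xy|=O(\lambda)$, and we expand $e^{xy}$ to an order $d$ that is a large multiple of $\lambda$. This gives, uniformly in $x$ and $y$,
$$\phi(y-x)=\phi(y)\sum_{j<d}\frac{(Sy)^j}{j!}w_j(x)+O(n^{-K-1}),\qquad w_j(x)=(x/S)^je^{-x^2/2}1_{\{|x|\le S\}} .$$
This proves (iii). The absolute values of the coefficients of the $w_j$ sum to $n^{O(1)}$, and each $w_j$ has Lipschitz constant $O(\lambda)$ on $[-S,S]$. Take as cells the two outer half-lines and equal subintervals of $[-S,S]$ whose length is a sufficiently large negative power of $n$. Let $v$ be the value of $(w_j)_{j<d}$ at an interior point of each cell. Then (i) and (ii) follow. ∎

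*Upper bound.* For any probability measure $G$,
$$\ell(G)+B(G)=\ell(\hat G)+\sum_i(r_i-1)=\ell(\hat G)+\sigma\hat J-\int u\,dG. \tag{A.1}$$
By Proposition 1(a) and (9),
$${\rm E}\,e^{-\int u\,d\tilde P}=\int_0^\infty e^{-z}\Pr\Big(\int u\,d\tilde P\le z\Big)dz\le e^a\int_0^\infty\exp\{-z-\hat J(\sigma\hat J/z)^\sigma\}\,dz .$$
The last integrand is at most $e^{-(1+\sigma)\hat J}$, its value at $z=\sigma\hat J$. It is also at most $e^{-z}$. Splitting the integral at $z=2\hat J$, we obtain
$$\int e^{\ell+B}\,d\Pi\le e^a(1+2\hat J)\,e^{\ell(\hat G)-\hat J}. \tag{A.2}$$

*Lower bound.* For large $n$ we have $\sigma\hat J\le n$, and then $u(Y_i)\ge0$ gives
$$\hat f(Y_i)\ge\phi(0)/(2n). \tag{A.3}$$
Apply Lemma A.1 with $K=3$. By (C1), every cell has $\alpha$-mass at least $n^{-C}$. So Proposition 1(b) applies with $G=\hat G$ and $\delta$ a sufficiently large negative power of $n$. It shows that, with prior probability at least $e^{-\hat J-C\lambda^2}$, we have $|f_{\tilde P}(Y_i)-\hat f(Y_i)|\le n^{-3}$ for all $i$. In that case $\ell(\tilde P)\ge\ell(\hat G)-1$ by (A.3). Therefore
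$$\mathcal M_n\ge e^{\ell(\hat G)-\hat J-C\lambda^2}.$$

Since $B\ge0$, this bound and (A.2) prove (10). They also give ${\rm E}[e^{B(\tilde P)}\mid Y]\le e^{C\lambda^2}$, and (11) follows from Markov's inequality.

### A.4 Proof of Proposition 4

Let $[-M,M]$ contain the support of $G_0$. Put $D=[-7\sqrt\lambda,7\sqrt\lambda]$ and $\phi_x=\phi(\cdot-x)$. A mixture whose mixing measure is carried by $[-4\sqrt\lambda,4\sqrt\lambda]$ has mass at most $n^{-3}$ outside $D$.

With probability tending to 1, the bounds in (C2) hold and all $|Y_i|\le2\sqrt\lambda$. We work on this event, so Proposition 3 applies and $\hat J\le C\sqrt n$. Inequality (A.3) forces $\hat G([-4\sqrt\lambda,4\sqrt\lambda])\ge1/(3n)$. Hence $\hat f\ge n^{-62}$ on $D$, and the same bound holds for $f_0$.

*A uniform deviation bound.* Consider the functions $(f_{G_1}-f_{G_2})/f_{G_3}$ on $D$, where the $G_j$ are subprobability measures and $f_{G_3}\ge n^{-62}$ on $D$. Let $\mathcal F$ consist of these functions, their positive parts, and the squares of their positive parts. By Lemma A.1(ii) with $K$ large, $\mathcal F$ has a deterministic $n^{-2}$-net in the supremum norm with at most $e^{C\lambda^2}$ elements. By Bernstein's inequality and a union bound, with probability tending to 1 every $\psi\in\mathcal F$ satisfies
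$$\Big|\sum_i\psi(Y_i)-n\int_D\psi f_0\Big|\le C\lambda\Big(n\int_D\psi^2f_0\Big)^{1/2}+C\lambda^2\big(1+\sup_D|\psi|\big). \tag{A.4}$$
We assume (A.4) from now on.

*A first bound on $\hat f-f_0$.* Let $\bar f=(\hat f+f_0)/2$ and $\psi=(f_0-\hat f)/\bar f\in[-2,2]$, and put $W=\int_D\psi^2\bar f$. Since $\psi\le f_0/\hat f-1$ and $\int u\,dG_0\ge0$, we have $\sum_i\psi(Y_i)\le\sigma\hat J$. On the other hand,
$$\int_D\psi f_0=\frac W2+\int_{D^c}(\hat f-f_0),\qquad\int_D\psi^2f_0\le2W .$$
So (A.4) gives $W+\int_{D^c}\hat f\le C(\hat J+\lambda^2)/n$. We have $(\hat f-2f_0)_+\le4\psi^2\bar f$, and $\int_D|\hat f-f_0|\le\sqrt W$ by the Cauchy–Schwarz inequality. Hence
$$\int_D(\hat f-2f_0)_++\int_{D^c}\hat f\le Cn^{-1/2},\qquad\|\hat f-f_0\|_1\le C\Big(\frac{\hat J+\lambda^2}{n}\Big)^{1/2}\le Cn^{-1/4}. \tag{A.5}$$

*The spread.* Given a probability measure $G$, now let $\psi=(1-f_G/\hat f)_+^2\in[0,1]$. Since $r-1-\log r\ge(1-r)_+^2/2$, we have $\sum_i\psi(Y_i)\le2B(G)$. By (A.4), $\int_D\psi f_0\le C\{B(G)+\lambda^2\}/n$. Using (A.5),
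$$\frac12\|f_G-\hat f\|_1=\int\hat f\sqrt\psi\le2\int_Df_0\sqrt\psi+Cn^{-1/2}\le C\Big(\frac{B(G)+\lambda^2}{n}\Big)^{1/2}. \tag{A.6}$$
The result follows from (11) with $z=\lambda$.

### A.5 Proof of Proposition 5

We stay on the event of Section A.4. Write $x\lesssim y$ for $x\le n^{o(1)}y$, where the $o(1)$ term is deterministic and uniform in the points and intervals involved. Put
$$\Delta=\|\hat f-f_0\|_1+n^{-1/2},\qquad b=(\hat J^\sigma n^{1-\sigma})^{-1/(2-\sigma)} .$$
By Proposition 2, $b\ge n^{-\kappa}/C$. Also $b\le1$ for large $n$, because $\hat J\ge a\gtrsim1$. It suffices to show that $b\lesssim\Delta\lesssim b$. For a set $A$, let $f_A$ be the mixture whose mixing measure is the restriction of $\hat G$ to $A$.

*Step 1: mass away from the support.* Let $k=\lceil\lambda/\log\lambda\rceil$ and $L=2\sqrt k=o(\sqrt\lambda)$. Consider
$$\chi(x)=\Big(1-\frac{\sin(x/\sqrt k)}{x/\sqrt k}\Big)^k\ge0 .$$
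We have $\chi\ge2^{-k}$ for $|x|\ge L$, and $\chi\le(M^2/k)^k\lesssim n^{-1}$ on $[-M,M]$. Moreover, $\chi$ is the Fourier transform of a signed measure on $[-\sqrt k,\sqrt k]$ with total variation at most $2^k$. Since
$$\Big|\int e^{isx}\,d(\hat G-G_0)\Big|\le e^{s^2/2}\|\hat f-f_0\|_1$$
and $e^k\lesssim1$, it follows that
$$\hat G(|x|\ge L)\lesssim\Delta. \tag{A.7}$$

*Step 2: the lower bound.* For $|x|\le4\sqrt\lambda$, set $w_x=\sup_D\phi_x/f_0$, so that $w_x\lesssim e^{7|x|\sqrt\lambda}$. Then
$$N(x)\ge\sum_i\frac{\phi_x(Y_i)}{f_0(Y_i)}-w_x\sum_i\Big(1-\frac{f_0(Y_i)}{\hat f(Y_i)}\Big)_+ .$$
Apply (A.4) to both sums, and use $f_0(1-f_0/\hat f)_+\le|\hat f-f_0|$ and $\hat J\le C\sqrt n$. This gives
$$u(x)\lesssim e^{7|x|\sqrt\lambda}\,n\Delta,\qquad|x|\le4\sqrt\lambda. \tag{A.8}$$
On $[L,L+1]$ we therefore have $u\lesssim n\Delta$, and also $\alpha'\gtrsim1$. By (A.7) and (8),
$$\Delta\gtrsim\hat G([L,L+1])\gtrsim\hat J^{-\sigma}(n\Delta)^{-(1-\sigma)} .$$
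That is, $\Delta\gtrsim b$.

*Step 3: a pointwise bound.* Let $f_*=f_{(-L,L)}$. We claim that
$$|f_*-f_0|\lesssim\Delta f_0\quad\text{on }D. \tag{A.9}$$
By (A.7), $\|f_*-f_0\|_1\lesssim\Delta$. The function $(f_*-f_0)/\phi$ is the integral of $e^{xy-x^2/2}$ against a signed measure on $[-L,L]$ with total variation at most 2.

Fix $\eta\in(0,1)$, and let $q$ be the Taylor polynomial of this function of degree $j=\lceil\eta\lambda\rceil$. Since $L\sqrt\lambda=o(\lambda)$, the remainder is at most $n^{-2}$ on $D$ for large $n$. On $I=[-\sqrt{\eta\lambda},\sqrt{\eta\lambda}]$, we thus have $\int_I|q|\lesssim n^{\eta/2}\Delta$. The classical inequalities of Nikolskii and Chebyshev for polynomials give
$$\sup_I|q|\le Cj^2\int_I|q|,\qquad\sup_D|q|\le(14/\sqrt\eta)^j\sup_I|q| .$$
Hence $|f_*-f_0|\lesssim n^{\eta/2+\eta\log(14/\sqrt\eta)}\Delta\,\phi$ on $D$. Since $\eta$ is arbitrary and $\phi\lesssim f_0$ on $D$, this proves (A.9). By (A.5), it also follows that $f_0\le2\hat f$ on $D$ for large $n$.

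*Step 4: the tails of $\hat G$.* Fix $\eta\in(0,1)$ for the rest of the proof. Put $A=[-\eta\sqrt\lambda,\eta\sqrt\lambda]$, $m=\hat G(A^c)$, and $\tau=\eta^2/20$. We claim that
$$m\lesssim n^{-\tau}\Delta+b. \tag{A.10}$$

If $|x|>4\sqrt\lambda$, then $N(x)\le2$ by (A.3), so $u(x)\ge n/2$. By Proposition 2, this region has $\hat G$-mass at most $Cb^{2-\sigma}\le Cb$.

Split the rest of $A^c$ into $O(\sqrt\lambda)$ intervals of length at most 1. Let $I$ be one of them, and let $p=\hat G(I)$. It suffices to show that $p\ge n^{-\tau}\Delta$ implies $p\lesssim b$.

Take $x\in I$ and set $\Sigma=\int_D\phi_x^2/\hat f$. On $D'=D\cap\{|y|>\eta\sqrt\lambda/2\}$, the density $\phi_x$ has mass at least $1/2$, whereas $\hat f$ has mass $\lesssim n^{-\eta^2/8}$ by (A.5). The Cauchy–Schwarz inequality gives $\Sigma\ge n^{2\tau}$ for large $n$.

On $D$ we have $f_I\gtrsim p\phi_x$. Since $\hat f\ge f_I+f_*$, (A.9) gives $1-f_0/\hat f\ge f_I/\hat f-n^{o(1)}\Delta$ on $D$. Apply (A.4) to $\psi=\phi_x/\hat f$, for which $\int_D\psi^2f_0\le2\Sigma$ and $\sup_D\psi\lesssim1/p$. We obtain
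$$\frac{u(x)}n\ \ge\ n^{-o(1)}p\Sigma-n^{o(1)}\Big(\Delta+\sqrt{\Sigma/n}+\frac1{np}\Big).$$
If $p\ge n^{-\tau}\Delta$, then $p\Sigma\ge n^\tau\Delta$. By Step 2, also $p\sqrt{n\Sigma}\ge\Delta\sqrt n\gtrsim n^{1/2-\kappa}$. So the first term dominates, and $u\gtrsim np$ on $I$. By Proposition 2, $p\lesssim\hat J^{-\sigma}(np)^{-(1-\sigma)}$, that is, $p\lesssim b$. This proves (A.10).

*Step 5: the upper bound.* Let $\psi=(f_A-f_0)/\hat f$, so that $|\psi|\le2$ on $D$, and put $V=\int_D\psi^2\hat f$. By (7),
$$-(n+\sigma\hat J)m-\sum_i\psi(Y_i)=\int_Au\,d\hat G-\int u\,dG_0\le\int_Au\,d\hat G .$$
By Proposition 2 and (A.8),
$$\int_Au\,d\hat G=\sigma^{1-\sigma}\int_A(u/\hat J)^\sigma d\alpha\lesssim n^{7\eta}\,n\,b^{2-\sigma}\Delta^\sigma .$$

Next, $-m=\int(f_A-f_0)=\int_D\psi\hat f+O(n^{-3})$, and $\hat f-f_0=\psi\hat f+f_{A^c}$. Hence
$$-m-\int_D\psi f_0=V+\int_D\psi f_{A^c}+O(n^{-3})\ge V-n^{o(1)}\Delta m-O(n^{-3}),$$
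because $\psi\ge-n^{o(1)}\Delta$ on $D$ by (A.9). Now use (A.4), with $\int_D\psi^2f_0\le2V$, together with $\hat J/n\le C\Delta$. This gives
$$V\lesssim n^{7\eta}b^{2-\sigma}\Delta^\sigma+\Delta m+n^{-1}.$$

By the Cauchy–Schwarz inequality, $\Delta\le\sqrt V+m+2n^{-1/2}$, and $m\lesssim\Delta$ by (A.7). Using (A.10), we find
$$\Delta^2\lesssim n^{7\eta}b^{2-\sigma}\Delta^\sigma+n^{-\tau}\Delta^2+b\Delta+n^{-1}.$$
The second term on the right can be absorbed into the left side, so $\Delta\lesssim n^{7\eta}b$. Since $\eta$ is arbitrary, $\Delta\lesssim b$.

Finally, $u\ge n/2$ for $|x|>4\sqrt\lambda$. Under the additional condition, (9) then gives $\hat J^{1+\sigma}\gtrsim n^\sigma$, and so $b\lesssim n^{-\kappa}$.

### A.6 Proof of Proposition 6

By Proposition 4 and convexity of the norm, $\|f_n^*-\hat f\|_1=O_P(n^{-1/2}\lambda)$. Both choices of $\rho$ are dominated by the $L^1$ distance, so $r_n=O_P(n^{-1/2}\lambda)$.

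By Lemma A.1(iii), on $D$ the difference $f_0-\hat f$ is within $2n^{-2}$ of $\phi q$, where $q$ is a polynomial of degree less than $d=O(\lambda)$. The set $D\cap\{q>0\}$ is a union of at most $d$ intervals. If $\rho$ is the distance between distribution functions, it follows that
$$\tfrac12\|\hat f-f_0\|_1=\int(f_0-\hat f)_+\le2d\,\rho(\hat f,f_0)+O(n^{-1}).$$
By Proposition 5, $\rho(f_n^*,f_0)\ge n^{-\kappa+o_P(1)}$ for both choices of $\rho$. This proves the statement on coverage. The last assertion follows because $\mathbb F_n$ is uniformly within $O_P(n^{-1/2})$ of the true distribution function.

### A.7 Proof of Proposition 7

Let $\check G$ be an NPMLE. It satisfies $\sum_i\phi(Y_i-x)/f_{\check G}(Y_i)\le n$ for all $x$ (Lindsay 1983). This is the inequality $u\ge0$ with $(\hat G,\hat J)$ replaced by $(\check G,0)$. Define $\check B$ in the same way as $B$, with $\check G$ in place of $\hat G$. As in (A.1), $\ell(G)+\check B(G)\le\ell(\check G)$ for every probability measure $G$.

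For $a\in[1/n,2/n]$, condition (C1) holds with a suitable constant. The measure $G=(1-1/n)\check G+P_0/n$ satisfies $\ell(G)\ge\ell(\check G)-2$ and $J(G)\le an^\sigma\le2$. By (10) and the assumption on $\pi$, the marginal likelihood of the hierarchical model is at least $e^{\ell(\check G)-C\lambda^2}$. Therefore ${\rm E}[e^{\check B(\tilde P)}\mid Y]\le e^{C\lambda^2}$.

The derivation of (A.5) and (A.6) used only $u\ge0$ and $\hat J\le C\sqrt n$, so it applies to $(\check G,0)$. It gives $\|f_{\check G}-f_0\|_1\le Cn^{-1/2}\lambda$. It also gives $\|f_{\tilde P}-f_{\check G}\|_1\le Cn^{-1/2}\lambda$ with posterior probability at least $1-1/n$. The result follows from the triangle inequality.
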